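# Max Pooling of Decomposed Equivariant Filters: Sharp Distortion for Planar Rotations and Generic Stability for Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-equivariant convolutional networks are commonly made invariant by taking the maximum of each channel over all orientations. This paper determines how well that step keeps different inputs apart when the filters lie in a truncated steerable basis, as in RotDCF. Suppose the basis contains the angular frequencies $1,\dots,B$ and no higher ones. We prove that the least bi-Lipschitz distortion of a pooled layer, relative to the distance after the best rotation, has order $B\sqrt{\log(B+1)}$ for any number of input channels. This order is attained by $O(d\log(B+1))$ Gaussian filters with $d$ coefficients each. The matching lower bound holds for any number and choice of filters, with no further layer after the pooling.

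For every compact group acting orthogonally on a finite-dimensional space, we prove that $2q$ generic filters give a bi-Lipschitz pooled layer, where $q$ is the dimension of the orbit space. Injectivity alone does not imply this, even for planar rotations. We also obtain the sharp order for tori and the optimal worst-case exponent for finite groups. For $SO(3)$ we obtain polynomial upper and lower bounds, which do not match.

## 1 Introduction

In a rotation-equivariant convolutional neural network (CNN), the features carry an orientation index, and a rotation of the image shifts this index. The RotDCF network of Cheng, Qiu, Calderbank and Sapiro [9] expands the filters of such a network in a truncated basis over space and orientation. They prove that its features are equivariant and stable to deformations, and they propose extending the construction to other groups.

To recognize an object in an unknown orientation, the index must eventually be removed. The face recognition experiment of [9] aligns features by a circular shift. The other common choice is max pooling over orientations [12, 27, 28], which is Lipschitz continuous but keeps only one number per channel. The theory in [9] gives only upper bounds on feature distances. It leaves open whether inputs that are far from being rotations of each other can receive nearly equal pooled features.

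This paper answers that question for the pooled layer. The measure of quality is the *distortion*, the ratio of the upper to the lower Lipschitz constant with respect to the distance between orbits. There are three results.

1. If the basis retains the angular frequencies $1,\dots,B$ and no higher ones, the least distortion of a pooled layer has order $B\sqrt{\log(B+1)}$ (Theorem 3.1). Random filters attain this order, so training them can gain only a constant factor.
2. For every finite-dimensional orthogonal representation of a compact group, $2q$ generic filters give finite distortion, where $q$ is the dimension of the orbit space (Theorem 3.3). On the other hand, there is an injective pooled layer for $SO(2)$ with infinite distortion (Proposition 4.1).
3. For $SO(2)^k$ with all frequencies of degree at most $B$, the sharp order is $B^k\sqrt{\log(B+1)}$. For a finite group $G$, random filters give distortion $O(|G|\sqrt{\log 2|G|})$, and cyclic groups show that the exponent is optimal. For $SO(3)$ with all harmonics of degree at most $B$, the least distortion lies between the orders $B^{3/2}$ and $B^7\sqrt{\log(B+1)}$ (Theorem 3.4).

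The upper bounds come from a relation between the two ways of removing the orientation: the gradient of a pooled response with respect to its filter is an aligned feature. Alignment never brings two inputs closer than their orbits are. The difference of two pooled responses therefore has a large gradient almost everywhere, and the truncation of the basis prevents such a function from being small on a large set.

### 1.1 Related Work

**Stability of equivariant networks.** Upper bounds under deformations were proved for scattering transforms [20], convolutional kernel networks [6] and equivariant networks with decomposed filters [9, 16]. Pooling and alignment over orientations are both used in [28].

**Max filtering.** A pooled layer is a *max filter bank* in the terminology of Cahill, Iverson, Mixon and Packer [7]. Generic banks of linear size separate orbits [7, 15, 22]. For finite groups, [7] proves that large random banks are bi-Lipschitz and asks for a version for infinite groups. The best dimension-free distortion bound that we know for these banks and arbitrary finite groups is due to Mixon and Qaddura [22]. Its worst-case exponent in $|G|$ is $5/2$, which we lower to $1$. Reflection groups are studied in [26], and other sketches for circular shifts in [25].

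Problem 19 of [7] asks whether every injective bank is bi-Lipschitz. Balan and Tsoukanis [2] proved this for finite groups. Proposition 4.1 shows that it fails for $SO(2)$.

The closest work on infinite groups is by Qaddura [24]. It proves local lower Lipschitz bounds at orbits of maximal dimension, for sufficiently many generic filters. This gives bi-Lipschitz banks for $SO(2)$, without determining the growth of the distortion. Theorem 3.1 determines that growth, and Theorem 3.3 covers all orbits of all compact groups. The effect of a further linear layer is studied in [8].

**Sources of the methods.** We use the rotation of a pair of Gaussian vectors, as in Kane's bound on Gaussian surface area [17], and the critical point formula of Chern and Lashof [10]. Related anti-concentration inequalities for Gaussian maxima appear in [5, 23]. The passage to finitely many filters follows the small-ball method [18] and the random sampling arguments of Clarkson and Shor [11].

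## 2 Pooled Layers with Decomposed Filters

### 2.1 Rotation-equivariant Layer Under Steerable Bases

A RotDCF filter [9] has the form

$$W_{\lambda',\lambda}(v,\beta)=\sum_{j,m}a_{\lambda',\lambda}(j,m)\,\psi_j(v)\varphi_m(\beta),\qquad \lambda'\in[M'],\ \lambda\in[M],$$

where $[M]=\{1,\dots,M\}$. The $\psi_j$ are the first $K$ Fourier-Bessel functions on a disk, and the $\varphi_m$ are the first $K_\alpha$ Fourier modes on the circle. Sines and cosines are retained in pairs. Let $V$ be the span of these products over the $M'$ input channels, with the $L^2$ inner product. Its dimension is $d=KK_\alpha M'$, and output channel $\lambda$ has a filter $w_\lambda\in V$.

Let $\Theta_\alpha$ be the planar rotation by $\alpha$. The group $SO(2)$ acts orthogonally on $V$ by

$$T_\alpha w(v,\beta,\lambda')=w(\Theta_\alpha v,\beta-\alpha,\lambda').$$

Fix a position, and let $x\in V$ be the orthogonal projection of the input patch centered there. The output of the joint convolution at this position and orientation $\alpha$ is $\langle x,T_\alpha w_\lambda\rangle$. The input may be the output of any earlier layers. In the first layer it is the image, and the variable $\beta$ is absent.

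If $\psi_j$ has angular order $m(j)$, then in complex notation $T_\alpha$ multiplies $\psi_j\varphi_m$ by $e^{-i(m(j)+m)\alpha}$. Thus $V$ contains exactly the frequencies $0,1,\dots,B$, where

$$B=\max_{j\le K}|m(j)|+\tfrac12(K_\alpha-1).$$

### 2.2 Pooling and Distortion

More generally, let a compact group $G$ act on a Euclidean space $V$ of dimension $d\ge1$ by a continuous orthogonal representation $T$. Write $Gx$ for the orbit of $x$. The pooled response and the orbit distance are

$$h_x(w)=\max_{\rho\in G}\langle x,T_\rho w\rangle=\max_{x'\in Gx}\langle x',w\rangle,\qquad \delta(x,y)=\min_{\rho\in G}|x-T_\rho y|.$$

The *pooled layer* with filters $w_1,\dots,w_M$ is the invariant map

$$\Phi(x)=\big(h_x(w_1),\dots,h_x(w_M)\big)\in\mathbb R^M.$$

Let $a(\Phi)$ and $b(\Phi)$ be the best constants in

$$a(\Phi)\,\delta(x,y)\le|\Phi(x)-\Phi(y)|\le b(\Phi)\,\delta(x,y),\qquad x,y\in V,$$

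with Euclidean norms. The distortion is $\kappa(\Phi)=b(\Phi)/a(\Phi)$, and it is infinite if $a(\Phi)=0$. A nearest-neighbor search on pooled features returns an item whose orbit distance to the query is within a factor $\kappa(\Phi)$ of the smallest.

### 2.3 Numbers of Parameters and Operations

A pooled layer has $Md$ parameters. For $SO(2)$, each response is a trigonometric polynomial of degree at most $B$, whose coefficients take $O(d)$ operations to compute from $x$. Unless it is constant, its maximum is attained at one of at most $2B$ critical points. Pooling therefore does not require a grid of orientations. Pooling over a grid of $N_\theta$ orientations is the case of the cyclic group of order $N_\theta$.

## 3 Theoretical Analysis of Pooled Features

We first treat planar rotations and then other groups. The proofs are in Appendix A. The letters $c,C$ denote positive constants that may change from line to line, and subscripts indicate their dependence.

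### 3.1 Sharp Distortion for Planar Rotations

**Assumptions on the layer.** Let $G\subset O(n)$ be a compact matrix group and $B\ge1$ an integer.

> **(A1)** Bandwidth $B$: the entries of $T_\rho$ are polynomials of degree at most $B$ in the entries of $\rho$.

For $SO(2)$, this says that all frequencies in $V$ are at most $B$. For the block-diagonal group $SO(2)^k$, the frequencies $m\in\mathbb Z^k$ satisfy $|m|_1\le B$. For $SO(3)$, only spherical harmonics of degree at most $B$ occur. Multiplicities are unrestricted.

> **(A2)** No gaps, for $G=SO(2)^k$: every frequency with $0<|m|_1\le B$ occurs in $V$.

Both assumptions hold in Section 2.1. By *Gaussian filters* we mean independent standard Gaussian vectors in $V$.

**Theorem 3.1.** *Let $G=SO(2)$. There are absolute constants $c,C$ such that the following hold.*

*(a) Under (A1), a pooled layer with $M\ge Cd\log(B+1)$ Gaussian filters satisfies*

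$$\kappa(\Phi)\le C\,B\sqrt{\log(B+1)}$$

*with probability at least $1-2e^{-cM}$.*

*(b) Under (A2), every pooled layer, with any number and choice of filters, satisfies*

$$\kappa(\Phi)\ge c\,B\sqrt{\log(B+1)}.$$

The truncation of the basis was introduced in [9] to save parameters and regularize the filters. The theorem shows that it also determines the conditioning of the invariant features. Adding input channels increases the number of filters needed, but it does not change the order of the attainable distortion.

**Separation by a single filter.** The main step toward part (a) is the following estimate, whose constants do not depend on $d$.

**Proposition 3.2.** *Let $w$ be a Gaussian filter. For all $x,y$ with $\delta(x,y)>0$ and all $\varepsilon>0$,*

$$\mathbb P\big(|h_x(w)-h_y(w)|\le\varepsilon\,\delta(x,y)\big)\le\Lambda\varepsilon,$$

*where one may take*

- *(a) $\Lambda=C_kB^k$ if $G=SO(2)^k$ and (A1) holds;*
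- *(b) $\Lambda=14|G|$ if $G$ is finite;*
- *(c) $\Lambda=C_GB^{2k+1}$ if $G\subset O(n)$ is compact of dimension $k$ and (A1) holds.*

Part (c) counts pairs of maximizing orientations, one for $x$ and one for $y$. The sharp bound (a) counts the critical orientations of only one input and handles the other by convexity. This requires a geometric fact about torus actions: two orbits cannot each pass much closer to a tangent space of the other than they are to each other (Lemma A.2).

### 3.2 Other Compact Groups

Let $q=d-\max_x\dim Gx$ be the dimension of the orbit space.

**Theorem 3.3.** *Let any compact group act orthogonally on $V$, and let $M\ge2q$. Then $\kappa(\Phi)<\infty$ for all $(w_1,\dots,w_M)$ outside a proper algebraic subset of $V^M$. For Gaussian filters and all $\varepsilon>0$,*

$$\mathbb P\big(a(\Phi)<\varepsilon\big)\le C_{G,V,M}\;\varepsilon^{M-2q+1}.$$

No assumption is made on the stabilizers, so inputs with continuous symmetries are covered. In this generality the number $2q$ could be lowered by at most one, since $G=\{\pm I\}$ needs $2q-1$ filters even for injectivity [1].

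**Theorem 3.4.** *In each case below, the upper bound holds for Gaussian filters with probability at least $1-2e^{-cM}$, and the lower bound holds for every pooled layer.*

*(a) Let $G=SO(2)^k$. Under (A1), if $M\ge C_kd\log(B+1)$, then $\kappa(\Phi)\le C_kB^k\sqrt{\log(B+1)}$. Under (A2), $\kappa(\Phi)\ge c_kB^k\sqrt{\log(B+1)}$.*

*(b) Let $G$ be finite. If $M\ge Cd\log(2|G|)$, then $\kappa(\Phi)\le C|G|\sqrt{\log(2|G|)}$. If $G$ is cyclic of order at least $3$ and acts faithfully by rotations on some invariant plane in $V$, then $\kappa(\Phi)\ge|G|/\pi$.*

*(c) Let $G\subset O(n)$ be compact of dimension $k$. Under (A1), if $M\ge C_Gd\log(B+1)$, then $\kappa(\Phi)\le C_GB^{2k+1}\sqrt{\log(B+1)}$. If $G=SO(3)$ and $V$ contains the spherical harmonics of degrees $1$ and $B\ge3$, then $\kappa(\Phi)\ge B^{3/2}/7$.*

The lower bound in (b) is an elementary planar computation, included to show that the exponent is optimal. See [8] for more on the planar case.

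## 4 Examples

### 4.1 Orientation Pooling and Spatial Pooling

The face recognition network of [9] uses $K=K_\alpha=5$, which gives $B=4$. Exact pooling over $SO(2)$ with this basis can therefore achieve a distortion bounded by an absolute constant, for any number of channels. Pooling over $N_\theta\ge3$ sampled orientations has distortion at least $N_\theta/\pi$, relative to the orbit distance of the sampled group, even when $B=1$.

A regular convolutional layer followed by global spatial max pooling corresponds to $G=SO(2)^2$, acting on periodic images by translation. Single-channel images with frequencies $|m|_1\le B$ form a space of dimension $d\asymp B^2$. By Theorem 3.4(a), the least distortion over filters of unrestricted support has order $d\sqrt{\log d}$.

### 4.2 An Injective Layer with Infinite Distortion

**Proposition 4.1.** *Let $SO(2)$ act on $V=\mathbb R\oplus\mathbb C^2$ by $T_\alpha(x_0,x_1,x_2)=(x_0,e^{i\alpha}x_1,e^{i\alpha}x_2)$. There is a pooled layer with $25$ filters that separates all orbits and has $a(\Phi)=0$.*

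*Proof.* For $\zeta=s+it$ with $s,t\in\{0,\dots,4\}$, take $w_\zeta=(-s,1,\bar\zeta)$. Then

$$h_x(w_\zeta)=|x_1+\zeta x_2|-sx_0.$$

For $x^\varepsilon=(\varepsilon,1,\varepsilon)$, every response equals $1+O(\varepsilon^2)$, while $\delta(x^\varepsilon,x^0)\ge|\varepsilon|$. Hence $a(\Phi)=0$.

Now suppose $\Phi(x)=\Phi(y)$. Consider the real polynomials in $(s,t)$

$$P=|x_1+\zeta x_2|^2,\qquad Q=|y_1+\zeta y_2|^2,\qquad R=(x_0-y_0)s.$$

On the grid we have $\sqrt P-\sqrt Q=R$, so $(P-Q-R^2)^2=4R^2Q$ there. Both sides have degree at most $4$, so they agree identically.

If $x_0\ne y_0$, then $Q$ is the square of a real rational function, and hence of a real affine function. Its quadratic part is $|y_2|^2(s^2+t^2)$, so $y_2=0$. By symmetry $x_2=0$. Then $\sqrt P-\sqrt Q$ is constant on the grid and $R$ is not, a contradiction.

Thus $x_0=y_0$ and $P=Q$. Comparing coefficients gives $|x_1|=|y_1|$, $|x_2|=|y_2|$ and $\bar x_1x_2=\bar y_1y_2$. So $x$ and $y$ lie in the same orbit. ∎

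## 5 Conclusion and Discussion

For a steerable basis with all angular frequencies up to $B$, the least distortion of orientation max pooling has order $B\sqrt{\log(B+1)}$, and random filters attain it. Generic pooled layers with $2q$ filters are bi-Lipschitz for every finite-dimensional orthogonal representation of a compact group.

These results concern the pooled layer and the coefficients that it receives. They do not measure what is lost in earlier layers or in the projection onto $V$. The lower bounds are worst-case over inputs and do not allow a further linear layer, which is known to help for some groups [8]. The best distortion of a pooled RotDCF layer followed by a linear layer is not determined here. Two gaps also remain in Theorem 3.4: a factor $\sqrt{\log|G|}$ for cyclic groups, and the exponent for $SO(3)$, which we place only between $3/2$ and $7$.

## Appendix A. Proofs in Section 3

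### A.1 Results from Real Algebraic Geometry

We use the basic properties of semialgebraic sets and their dimension [4, 14], and the fact that compact subgroups of $O(n)$ are real algebraic sets. Given finitely many polynomials, a *cell* of a set $Y$ is a connected component of a subset of $Y$ obtained by prescribing the sign ($-$, $0$ or $+$) of each polynomial. We quote two results.

**(R1)** On a real algebraic set $Y$ of dimension $j$, any $s\ge1$ polynomials of degree at most $D\ge1$ have at most $C_Y(sD)^j$ cells [3]. If $Y=\mathbb R^\ell$ and $s\ge\ell$, they have at most $(CsD/\ell)^\ell$ cells [4, Chapter 7].

**(R2)** Consider a formula with free variables $X\in\mathbb R^\ell$ and $r$ quantified real variables, built from $s$ polynomials of degree at most $D$. There are at most $(2sD)^{C_r}$ polynomials in $X$, of degree at most $(2D)^{C_r}$, such that the formula has constant truth value on every connected semialgebraic set where their signs are constant. The bounds do not depend on $\ell$. This follows from $r$ projection steps of the cylindrical algebraic decomposition [4, Sections 5.1 and 11.1].

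### A.2 Separation by a Single Filter

**Lemma A.1.** *Let $Q$ be a nonempty compact subset of a Euclidean space, with $|z|\ge r>0$ for all $z\in Q$. Let $H(v)=\max_{z\in Q}\langle v,z\rangle$. For a standard Gaussian vector $v$, a polynomial $p$ of degree at most $k$, and $\eta>0$,*

$$\mathbb E\big[|p(v)|\,\mathbf 1\{|H(v)|\le\eta\}\big]\le14(2k+1)\,\frac\eta r\;\mathbb E|p(v)|.$$

*Proof.* We may assume $\eta<r/2$. Let $v'$ be an independent copy of $v$, and put $v_\theta=v\cos\theta+v'\sin\theta$. The pair $(v_\theta,v_{\theta+\pi/2})$ has the same law as $(v,v')$.

Let $\mathcal E$ be the closed set of pairs $(v,v')$ such that $|H(v)|\le\eta$ and some $z\in Q$ satisfies

$$|\langle v,z\rangle|\le\eta,\qquad \langle v',z\rangle\ge r.$$

If $|H(v)|\le\eta$, take $z$ to be a maximizer for $v$. This shows that the conditional probability of $\mathcal E$ given $v$ is at least $\mathbb P(N(0,1)\ge1)>1/7$. The left side of the lemma is thus at most $7\,\mathbb E[|p(v)|\mathbf 1_{\mathcal E}]$.

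Fix $(v,v')$, and let $I$ be the set of angles $\theta$ with $(v_\theta,v_{\theta+\pi/2})\in\mathcal E$. For $\theta\in I$, with the corresponding $z$, and $0\le t\le\pi$,

$$H(v_{\theta+t})\ge\langle v_\theta,z\rangle\cos t+\langle v_{\theta+\pi/2},z\rangle\sin t\ge-\eta+r\sin t.$$

If also $\theta+t\in I$, it follows that $\sin t\le2\eta/r$. Of any two angles, one is obtained from the other by adding some $t\in[0,\pi]$. Hence $|\sin(\theta-\theta')|\le2\eta/r$ for all $\theta,\theta'\in I$, and $I$ has length at most $4\arcsin(2\eta/r)\le4\pi\eta/r$.

The function $\theta\mapsto p(v_\theta)$ is a trigonometric polynomial of degree at most $k$. Its maximum modulus is at most $2k+1$ times its mean modulus. Therefore

$$\mathbb E\big[|p(v)|\mathbf 1_{\mathcal E}\big]=\mathbb E\int_I|p(v_\theta)|\frac{d\theta}{2\pi}\le\frac{2\eta}r(2k+1)\,\mathbb E|p(v)|.\qquad∎$$

Let $N_x$ be the normal space of the orbit $Gx$ at $x$, and let $P_x$ be the orthogonal projection onto it. For a fixed pair $x,y$, define

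$$r_x=\min_{y'\in Gy}|P_x(y'-x)|,\qquad r_y=\min_{x'\in Gx}|P_y(x'-y)|.$$

For a finite group, $r_x=r_y=\delta(x,y)$.

**Lemma A.2.** *If $G=SO(2)^k$, then $\delta(x,y)\le7\max(r_x,r_y)$.*

*Proof.* There are $y'\in Gy$, $x'\in Gx$ and infinitesimal generators $X,Y$ of the action such that

$$y'=x+Xx+e,\qquad x'=y+Yy+e',\qquad |e|=r_x,\quad|e'|=r_y.$$

Decompose $V$ orthogonally into its frequency spaces $V_m$. For $m\ne0$, the space $V_m$ has a complex structure in which $X$ is multiplication by $i\theta_m$ for a real $\theta_m$. Put $\theta_0=0$. The norm of each component is constant on orbits, and $Y$ is antisymmetric. Thus

$$|y_m|\ge\sqrt{1+\theta_m^2}\,|x_m|-|e_m|,\qquad |x_m|\ge|y_m|-|e'_m|.$$

Adding these gives $(\sqrt{1+\theta_m^2}-1)|x_m|\le|e_m|+|e'_m|$. For real $\theta$,

$$|1+i\theta-e^{i\theta}|\le\min\Big(\frac{\theta^2}2,\,2|\theta|\Big)\le\frac{3\theta^2}{2+|\theta|}\le3\big(\sqrt{1+\theta^2}-1\big).$$

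Summing squares over $m$ gives $|x+Xx-\exp(X)x|\le3(r_x+r_y)$. Since $\exp(X)x\in Gx$, we obtain $\delta(x,y)\le4r_x+3r_y$. ∎

**Proof of Proposition 3.2(a) and (b).** Put $\eta=\varepsilon\delta(x,y)$. By symmetry, assume $r_x\ge r_y$.

The orbit $Gx$ is a compact submanifold of dimension $k'\le k$, where $k=0$ for a finite group. A point $x'\in Gx$ is critical for the height function $\langle\cdot,w\rangle$ exactly when $w\in N_{x'}$. Let $n(w)$ be the number of critical points. Let $n_\eta(w)$ be the number of those that also satisfy $|h_y(w)-\langle x',w\rangle|\le\eta$. A maximizer is critical, so

$$\mathbb P(|h_x(w)-h_y(w)|\le\eta)\le\mathbb E\,n_\eta(w).$$

Apply the area formula to the map $(x',v)\mapsto v$ from the normal bundle of $Gx$ to $V$. Its Jacobian is $|\det A_{x',v}|$, where $A_{x',v}$ is the shape operator, which is linear in $v$. Thus $p(v)=\det A_{x,v}$ is a polynomial of degree at most $k$ on $N_x$, with $p=1$ if $k'=0$. The Gaussian density and $h_y$ are invariant, so the integral over each normal space has the same value. For $v$ standard Gaussian in $N_x$, this gives

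$$\mathbb E\,n(w)=\gamma\,\mathbb E|p(v)|,\qquad \mathbb E\,n_\eta(w)=\gamma\,\mathbb E\big[|p(v)|\,\mathbf 1\{|H(v)|\le\eta\}\big].$$

Here $\gamma=(2\pi)^{-k'/2}\operatorname{vol}(Gx)$ and

$$H(v)=h_y(v)-\langle x,v\rangle=\max_{y'\in Gy}\langle v,P_x(y'-x)\rangle.$$

All the vectors $P_x(y'-x)$ have norm at least $r_x$. By Lemma A.1,

$$\mathbb E\,n_\eta(w)\le14(2k+1)\,\frac{\eta}{r_x}\;\mathbb E\,n(w).\tag{1}$$

For a finite group, $r_x=\delta(x,y)$ and $n(w)\le|G|$, which proves (b).

For a torus, $r_x\ge\delta(x,y)/7$ by Lemma A.2. By Sard's theorem, $n(w)$ is finite for almost every $w$. The preimage in $G$ of the set of critical points is

$$\{\rho:\langle w,T_\rho X_jx\rangle=0,\ j\in[k]\},$$

where the $X_j$ span the infinitesimal generators. This set maps continuously onto the $n(w)$ critical points. By (A1) and (R1), it has at most $C_kB^k$ components. Hence $n(w)\le C_kB^k$ almost surely, and (1) proves (a). ∎

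**Proof of Proposition 3.2(c).** Put $f=h_x-h_y$ and $\eta=\varepsilon\delta(x,y)$. The convex functions $h_x$ and $h_y$ are differentiable almost everywhere, with gradients in $Gx$ and $Gy$. Hence $|\nabla f|\ge\delta(x,y)$ almost everywhere.

Let $w_\theta=w\cos\theta+w'\sin\theta$, with $w'$ an independent copy of $w$, and let $\phi(\theta)=f(w_\theta)$. This function is Lipschitz. For almost every $(w,w',\theta)$ its derivative is $\langle\nabla f(w_\theta),w_{\theta+\pi/2}\rangle$. Since $w_\theta$ and $w_{\theta+\pi/2}$ are independent,

$$2\pi\sqrt{2/\pi}\;\delta(x,y)\,\mathbb P(|f(w)|\le\eta)\le\mathbb E\int_0^{2\pi}|\phi'|\,\mathbf 1\{|\phi|\le\eta\}\,d\theta=\mathbb E\int_{-\eta}^{\eta}\#\phi^{-1}(t)\,dt.$$

It suffices to show that $\#\phi^{-1}(t)\le C_GB^{2k+1}$ for fixed $w,w'$ and almost every $t$.

Let $Z\subset S^1\times G\times G$ consist of the triples $(\theta,\rho,\rho')$ such that $\rho$ is critical for $\langle w_\theta,T_\rho x\rangle$ and $\rho'$ is critical for $\langle w_\theta,T_{\rho'}y\rangle$. On $Z$, define $F=\langle w_\theta,T_\rho x-T_{\rho'}y\rangle$.

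A polynomial on $G$ has finitely many critical values, so $F$ takes finitely many values for each $\theta$. The semialgebraic set of pairs $(\theta,F)$ therefore has dimension at most one. For all but finitely many $t$, it follows that $Z\cap\{F=t\}$ projects onto a finite set of angles, and this set contains $\phi^{-1}(t)$.

So $\#\phi^{-1}(t)$ is at most the number of components of $Z\cap\{F=t\}$. This set is defined by $2k+1$ equations of degree at most $B+1$ on the algebraic set $S^1\times G\times G$, which has dimension $2k+1$. The claim follows from (R1). ∎

### A.3 Finitely Many Filters

For $\varepsilon>0$, let $\mathcal S_\varepsilon$ be the family of sets

$$S_{x,y}=\{w\in V:|h_x(w)-h_y(w)|\le\varepsilon\},\qquad\delta(x,y)=1.$$

By Proposition 3.2, each has Gaussian measure at most $\Lambda\varepsilon$. A *pattern* on $w_1,\dots,w_N$ is an index set $\{i:w_i\in S\}$ with $S\in\mathcal S_\varepsilon$. Let $\Pi(N)$ be the largest possible number of patterns on $N$ points.

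**Lemma A.3.** *The following bounds hold uniformly in $\varepsilon$.*

*(a) For $N\ge2d$, we have $\Pi(N)\le(C\Gamma N/d)^{2d}$. Here $\Gamma=(B+1)^{C_G}$ under (A1), and $\Gamma=|G|^2$ for a finite group.*

*(b) For every compact group, $\Pi(N)\le C_{G,V}N^{2q-1}$.*

*Proof.* The inequality $h_x(w_i)-h_y(w_i)\le\varepsilon$ is the formula

$$\forall\rho\in G\ \ \exists\rho'\in G:\quad\langle w_i,T_\rho x-T_{\rho'}y\rangle\le\varepsilon.$$

Apply (R2) to this formula and to the one with $x,y$ exchanged, for every $i$. We obtain at most $N(B+1)^{C_G}$ polynomials in $(x,y)$, of degree at most $(B+1)^{C_G}$, such that the pattern is constant on each cell. For a finite group, use instead the $2N|G|^2$ affine functions $\langle w_i,T_\rho x-T_{\rho'}y\rangle\pm\varepsilon$. Then (R1) on $\mathbb R^{2d}$ gives (a).

For (b), replace $G$ by its image in $O(V)$, so that (A1) holds with $B=1$. Choose a semialgebraic set $\Sigma$ that meets every orbit once [14, Chapter 6]. Generators of the ring of invariant polynomials define a polynomial map whose fibers are the orbits. Its generic rank is $q$, and it maps $\Sigma$ bijectively onto its image. Hence $\dim\Sigma=q$.

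Let $\Sigma_1=\{(x,y)\in\Sigma^2:\delta(x,y)=1\}$. Sending $(t,x,y)$ to the representatives of $tx$ and $ty$ is a semialgebraic injection of $(0,\infty)\times\Sigma_1$ into $\Sigma^2$. So $\Sigma_1$, and also its Zariski closure, has dimension at most $2q-1$. Every member of $\mathcal S_\varepsilon$ comes from a point of $\Sigma_1$. Applying (R1) on the Zariski closure gives (b). ∎

**Proof of Theorem 3.3.** Replace $G$ by its image in $O(V)$, so that Proposition 3.2(c) applies with $B=1$. Let $E$ be the event that some $S\in\mathcal S_\varepsilon$ contains all of $w_1,\dots,w_M$. By homogeneity, $a(\Phi)<\varepsilon$ implies $E$. All events in this proof are semialgebraic, hence measurable.

Draw further Gaussian filters up to a total of $N=M+\lfloor1/(2\Lambda\varepsilon)\rfloor$. Fix an outcome in $E$ and a corresponding set $S$. With probability at least $1/2$, none of the further filters lies in $S$, and then $[M]$ is a pattern.

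By exchangeability, every $M$-element subset of $[N]$ has the same probability of being a pattern. Therefore

$$\tfrac12\,\mathbb P(E)\le\frac{\Pi(N)}{\binom NM}\le C_{G,V}\,M^MN^{2q-1-M}.$$

Since $N\ge1/(2\Lambda\varepsilon)$ and $M\ge2q$, this proves the tail bound.

Letting $\varepsilon\to0$ shows that the set of filters with $a(\Phi)=0$ has measure zero. It is semialgebraic, so it lies in a proper algebraic subset. Finally, $b(\Phi)^2\le\sum_i|w_i|^2<\infty$. ∎

**Proof of the upper bounds in Theorems 3.1 and 3.4.** Let $L=\log(B+1)$, or $L=\log(2|G|)$ in Theorem 3.4(b). Constants in this proof may depend on $G$, except in that finite case, where they are absolute. We show that $\kappa(\Phi)\le C\Lambda\sqrt L$ with the stated probability when $M\ge CdL$.

*Lower Lipschitz constant.* Take $\varepsilon=1/(4\Lambda)$, so that each $S\in\mathcal S_\varepsilon$ has measure at most $1/4$. By the Vapnik-Chervonenkis inequality [13, Theorem 12.5], the probability that some $S$ contains more than half of the filters is at most $8\Pi(M)e^{-M/512}$. By Lemma A.3(a), this is at most $e^{-M/1024}$ when $M\ge CdL$. Outside this event, homogeneity gives

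$$a(\Phi)\ge\frac1{4\Lambda}\sqrt{M/2}.\tag{2}$$

*Upper Lipschitz constant.* For $z\in V$, put $s_z(w)=\max_\rho|\langle z,T_\rho w\rangle|$. We claim that $\mathbb E\,s_z(w)^2\le CL$ when $|z|=1$. For a finite group this is the usual bound for a maximum of $|G|$ Gaussian variables.

Under (A1), let $\mathcal P_D$ be the space of functions on $G$ given by polynomials of degree at most $D$. It is translation invariant and has dimension at most $(D+1)^{n^2}$. Its reproducing kernel for the Haar probability measure is constant on the diagonal, so $\max|\phi|^2\le\dim\mathcal P_D\int_G|\phi|^2$ for $\phi\in\mathcal P_D$. Applying this to $\phi(\rho)=\langle z,T_\rho w\rangle^j$ gives

$$\mathbb E\,s_z(w)^{2j}\le(jB+1)^{n^2}(2j)^j.$$

Taking $j=\lceil L\rceil$ proves the claim.

The function $\Psi(z)=(\sum_is_z(w_i)^2)^{1/2}$ is a seminorm on $V$, and $|\Phi(x)-\Phi(y)|\le\Psi(x-T_\rho y)$ for all $\rho$. Hence $b(\Phi)\le\max_{|z|=1}\Psi(z)$. This is at most twice the maximum over a $1/2$-net of the sphere, which can be chosen with at most $5^d$ points.

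For a fixed unit vector $z$, $\Psi(z)$ is a $1$-Lipschitz function of the filters, with mean at most $\sqrt{CLM}$. By Gaussian concentration, it exceeds its mean by $3\sqrt M$ with probability at most $e^{-9M/2}$. Since $M\ge d$, a union bound gives $b(\Phi)\le C\sqrt{LM}$ with probability at least $1-e^{-M}$. Together with (2) and Proposition 3.2, this proves all the upper bounds. ∎

### A.4 Lower Bounds

Fix a pooled layer, and write $a=a(\Phi)$ and $b=b(\Phi)$. We may assume $a>0$. Since $\Phi(0)=0$, we have $|\Phi(x)|\le b|x|$.

**Proof of Theorem 3.1(b) and the lower bound in Theorem 3.4(a).** Constants may depend on $k$. Since $\kappa(\Phi)\ge1$, we may assume that $R=\lfloor B/k\rfloor$ is large.

For each pair $\pm m$ of nonzero vectors in $\{-R,\dots,R\}^k$, use (A2) to choose an invariant plane $E_m\subset V$ on which $T_\alpha$ is the rotation by $m\cdot\alpha$. These planes are mutually orthogonal, and their number is $J\asymp B^k$. For a filter $w$, let $w[m]$ be the norm of its projection onto $E_m$. Let $w^*_1\ge\dots\ge w^*_J$ be these norms in decreasing order.

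*Step 1: the lower Lipschitz bound forces the filters to spread over many frequencies.* For a tuple $(m_0,\dots,m_k)$ in the box, let $\nu_0,\dots,\nu_k$ be its signed $k\times k$ minors, so that $\sum_j\nu_jm_j=0$. Call the tuple *good* if the $\nu_j$ have no common divisor and $|\nu_j|\ge c_1R^k$ for all $j$. For $k=1$, this means two large coprime frequencies.

The proportion of tuples whose minors have no common divisor tends to $\prod_{j=2}^{k+1}\zeta(j)^{-1}>0$ as $R\to\infty$ [21]. The limiting proportion with a minor smaller than $c_1R^k$ in absolute value tends to zero with $c_1$. So for a small fixed $c_1$, a positive proportion of tuples is good. For large $R$, a good tuple gives $k+1$ distinct planes, and at least $cJ^{k+1}$ sets of planes arise in this way.

Fix a good tuple, and identify the sum of its planes with $\mathbb C^{k+1}$. The image of $\alpha\mapsto(m_j\cdot\alpha)_j$ is a $k$-dimensional subtorus of the group $\{\phi:\nu\cdot\phi\equiv0\bmod2\pi\}$. That group is connected because $\nu$ is primitive, so the two coincide. Hence

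$$\{(e^{i\phi_j})_j:\nu\cdot\phi\equiv0\}\qquad\text{and}\qquad\{(e^{i\phi_j})_j:\nu\cdot\phi\equiv\pi\}$$

are two orbits, say of $x$ and $y$. The vector $\phi\in[-\pi,\pi]^{k+1}$ of phase differences between a point of each satisfies $|\nu\cdot\phi|\ge\pi$. Since $|e^{it}-1|\ge2|t|/\pi$ on $[-\pi,\pi]$, we get

$$\delta(x,y)\ge2/|\nu|\ge c/J.$$

In either orbit, all phases except the $j$-th can be prescribed freely. The $j$-th can then be chosen within $\pi/|\nu_j|$ of any given value. So, for each $j$, both $h_x(w)$ and $h_y(w)$ lie in the interval

$$\Big[\sum_lw[m_l]-\frac{\pi^2}{2\nu_j^2}\,w[m_j],\ \ \sum_lw[m_l]\Big].$$

It follows that $|h_x(w)-h_y(w)|\le CJ^{-2}\min_jw[m_j]$. The lower Lipschitz bound now gives

$$\sum_{i=1}^M\min_jw_i[m_j]^2\ge cJ^2a^2.$$

Sum this over the good sets of planes. For a given filter, the number of sets of $k+1$ planes whose last member in the decreasing order has rank $j$ is $\binom{j-1}k\le J^{k-1}j$. We obtain

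$$\sum_{i=1}^M\sum_{j=1}^Jj\,(w^*_{i,j})^2\ge cJ^4a^2.\tag{3}$$

*Step 2: spread filters have large responses.* Let $g$ be a standard Gaussian vector in the sum of the $J$ planes. Fix a filter $w$ and $j\in[J]$. Let $r(\alpha)$ be the average of $\cos(m\cdot\alpha)$ over the $j$ planes with the largest $w[m]$. The Gaussian process $Y_\alpha=\langle g,T_\alpha w\rangle$ satisfies

$$\mathbb E(Y_\alpha-Y_\beta)^2\ge2j\,(w_j^*)^2\big(1-r(\alpha-\beta)\big).$$

The function $r$ has mean $0$ and mean square $1/(2j)$. So $\{r>1/2\}$ is a proper subset of the torus, of normalized measure at most $2/j$. Take a maximal set of points with $r(\alpha-\beta)\le1/2$ for distinct members. The translates of $\{r>1/2\}$ by these points cover the torus, so there are at least $\max(2,j/2)$ of them.

Sudakov's inequality [19, Chapter 3] states that $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\sigma$ have expected maximum at least $c\sigma\sqrt{\log N}$. Therefore

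$$j\,(w_j^*)^2\log(j+1)\le C\big(\mathbb E\,h_g(w)\big)^2\le C\,\mathbb E\,h_g(w)^2.$$

Divide by $\log(j+1)$, and sum over $j$ and over the filters:

$$\sum_{i=1}^M\sum_{j=1}^Jj\,(w^*_{i,j})^2\le\frac{CJ}{\log(J+1)}\,\mathbb E|\Phi(g)|^2\le\frac{CJ^2b^2}{\log(J+1)}.$$

Comparing with (3) gives $b/a\ge cJ\sqrt{\log(J+1)}$, as required. ∎

**Proof of the lower bound in Theorem 3.4(b).** Let $N=|G|$, and take unit vectors $x,y$ at angle $\pi/N$ in the given plane. Then $\delta(x,y)=2\sin(\pi/2N)$. Let $R_i$ be the norm of the projection of $w_i$ onto the plane, and put $R^2=\sum_iR_i^2$.

Both $h_x(w_i)$ and $h_y(w_i)$ lie in $[R_i\cos(\pi/N),R_i]$. This interval has length $2R_i\sin^2(\pi/2N)$, so $a\le R\sin(\pi/2N)$. Also $b\ge|\Phi(x)|\ge R/2$. Hence $b/a\ge N/\pi$. ∎

**Proof of the lower bound in Theorem 3.4(c).** Identify the harmonics of degree $1$ with $\mathbb R^3$, with basis $e_1,e_2,e_3$. In degree $B$, let $Y_0$ and $Y_B$ be real unit harmonics of azimuthal orders $0$ and $B$. Put

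$$v=Y_0+Y_B,\qquad z=Be_3+v.$$

The stabilizer $G_z$ is the cyclic group of $B$ rotations about $e_3$. Take unit vectors $\xi,\xi'$ at angle $\pi/B$ in the plane $E=\operatorname{span}(e_1,e_2)$. We compare $x_\varepsilon=z+\varepsilon\xi$ and $y_\varepsilon=z+\varepsilon\xi'$ as $\varepsilon\downarrow0$.

*Step 1: the orbit distance.* Let $X=t_1L_1+t_2L_2+t_3L_3$, where $L_j$ generates the rotations about $e_j$, and let $t=(t_1^2+t_2^2)^{1/2}$. The vector $XY_0$ has azimuthal order $1$ and squared norm $t^2B(B+1)/2$. The vector $XY_B$ has orders $B-1$ and $B$, so it is orthogonal to $XY_0$ when $B\ge3$. For $u\in E$, it follows that

$$|u-Xz|^2\ge(|u|-Bt)^2+\tfrac12B^2t^2\ge\tfrac13|u|^2.$$

A rotation that best aligns $y_\varepsilon$ with $x_\varepsilon$ moves $z$ by at most $4\varepsilon$. Since $G_z$ is finite, it acts as $\exp(\varepsilon X_\varepsilon)T_{\gamma_\varepsilon}$, with $\gamma_\varepsilon\in G_z$ and $X_\varepsilon$ bounded. Passing to convergent subsequences gives

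$$\liminf_{\varepsilon\downarrow0}\frac{\delta(x_\varepsilon,y_\varepsilon)}\varepsilon\ge\min_{\gamma\in G_z,\,X}|\xi-T_\gamma\xi'-Xz|\ge\frac2{\sqrt3}\sin\frac\pi{2B}.\tag{4}$$

*Step 2: the responses.* For a filter $w$, let $\mathcal A$ be the compact set of maximizers of $\langle\cdot,z\rangle$ on $Gw$. The directional derivative of a support function gives

$$h_{x_\varepsilon}(w)=h_z(w)+\varepsilon\max_{f\in\mathcal A}\langle f,\xi\rangle+o(\varepsilon),$$

and similarly for $y_\varepsilon$. Let $R(w)$ be the largest norm of the projection of a point of $\mathcal A$ onto $E$. The set $\mathcal A$ is $G_z$-invariant, so both directional derivatives lie in $[R(w)\cos(\pi/B),R(w)]$. With (4), this gives

$$a\le\sqrt3\,\sin\frac\pi{2B}\,\Big(\sum_iR(w_i)^2\Big)^{1/2}.\tag{5}$$

*Step 3: the maximizers are nearly vertical.* Let $f\in\mathcal A$ have degree-one part $f_1$, so that $|f_1|=h_{e_3}(w)$. Compare $f$ with a rotated copy whose degree-one part is $|f_1|e_3$. Maximality of $f$ gives

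$$B\big(|f_1|-\langle f_1,e_3\rangle\big)\le h_v(w)+h_{-v}(w).$$

The squared norm of the projection of $f$ onto $E$ is at most $2|f_1|(|f_1|-\langle f_1,e_3\rangle)$. By the Cauchy-Schwarz inequality and $|v|=\sqrt2$,

$$\sum_iR(w_i)^2\le\frac2B\,|\Phi(e_3)|\,\big(|\Phi(v)|+|\Phi(-v)|\big)\le\frac{4\sqrt2}B\,b^2.$$

Substituting into (5) gives $a\le7B^{-3/2}b$. ∎

## References

[1] R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.

[2] R. Balan and E. Tsoukanis. G-invariant representations using coorbits: bi-Lipschitz properties. arXiv:2308.11784.

[3] S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.* 47, 2012.

[4] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[5] A. Belloni, E. X. Fang and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. Preprint, 2024.

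[6] A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. arXiv:1706.03078.

[7] J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[8] J. Cahill, J. W. Iverson, D. G. Mixon and N. Willey. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643.

[9] X. Cheng, Q. Qiu, R. Calderbank and G. Sapiro. RotDCF: Decomposition of convolutional filters for rotation-equivariant deep networks. arXiv:1805.06846.

[10] S.-S. Chern and R. K. Lashof. On the total curvature of immersed manifolds. *Amer. J. Math.* 79, 1957.

[11] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[12] T. S. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

[13] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

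[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

[16] L. Gao, G. Lin and W. Zhu. Deformation robust roto-scale-translation equivariant CNNs. arXiv:2111.10978.

[17] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20, 2011.

[18] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

[19] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] S. Mallat. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.

[21] G. Maze, J. Rosenthal and U. Wagner. Natural density of rectangular unimodular integer matrices. *Linear Algebra Appl.* 434, 2011.

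[22] D. G. Mixon and Y. Qaddura. Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.

[23] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Springer, 2003.

[24] Y. Qaddura. A max filtering local stability theorem with application to weighted phase retrieval and cryo-EM. arXiv:2403.14042.

[25] H. Shafieasl and J. M. Phillips. Rotation-invariant sketches for cyclic signals and shape comparison. arXiv:2605.27498.

[26] E. Tsoukanis. Distortion of random max filters over reflection groups. arXiv:2611.00305.

[27] M. Weiler, F. A. Hamprecht and M. Storath. Learning steerable filters for rotation equivariant CNNs. *CVPR*, 2018.

[28] Y. Zhou, Q. Ye, Q. Qiu and J. Jiao. Oriented response networks. *CVPR*, 2017.
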